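# A Linear-Time Method for Conformal Realization and Carathéodory Decomposition at the Cost of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract:** Every vector in the null space of an $m\times n$ matrix is a sum of elementary vectors that agree with it in sign. Such a conformal realization is used to select working sets in linearly constrained optimization. It is also the conic form of writing a point of a polytope as a convex combination of vertices. Existing general methods find the terms one at a time. We show that all of them can be found exactly in an expected $O(nm^{\omega-1}\log^2 2m)$ arithmetic operations, where $\omega>2$ is any admissible exponent of matrix multiplication, and deterministically in $O(nm^\omega)$ operations. Both bounds are linear in $n$, which answers a question of Tseng and Yun for every fixed $m$. For $n=2m$, the cost falls from the standard $O(m^4)$ to $O(m^\omega\log^2 2m)$, and we show that the problem is at least as hard as matrix multiplication. Likewise, a point of a polytope given by $n$ inequalities in $\Re^k$ can be decomposed into at most $k+1$ vertices in an expected $O(nk^{\omega-1}\log^2 2n)$ operations. No nondegeneracy or conditioning assumption is made.

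**Key words.** Conformal realization, elementary vector, circuit decomposition, Carathéodory's theorem, working set selection, matrix multiplication, linear time

## 1 Introduction

Let $V$ be a subspace of $\Re^n$. A vector $v$ is *conformal* to $d$ if $v_jd_j>0$ whenever $v_j\neq0$. A nonzero $v\in V$ is *elementary* if its support is minimal among the nonzero vectors of $V$. Rockafellar [19] showed that every nonzero $d\in V$ has a *conformal realization*

$$d=d^1+\cdots+d^s,\qquad d^t\in V\ \text{ elementary and conformal to } d. \tag{1}$$

If $V=\mathrm{Null}(A)$ with $A\in\Re^{m\times n}$, then each term has at most $\mathrm{rank}(A)+1$ nonzero components.

Tseng and Yun [21] used (1) to design a block-coordinate gradient descent method for

$$\min_x\ f(x)\quad\text{s.t.}\quad x\in X=\{x\mid Ax=b,\ l\le x\le u\}, \tag{2}$$

which includes the training of support vector machines (SVMs). They decompose a feasible descent direction as in (1) and take the supports of the terms as working sets. The same decomposition enters later analyses of random and greedy coordinate descent [17, 18] and of circuit augmentation in linear programming [4, 9]. After homogenization, (1) becomes the constructive Carathéodory problem of expressing a point of a polytope as a convex combination of vertices [10]; see [8] for a recent use.

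Tseng and Yun gave a decomposition procedure that takes $O(n)$ operations for $m=1$, $O(n\log n)$ for $m=2$, and $O(m^3n^2)$ in general. They asked whether $O(n)$ is attainable for $m=2$, the case of $\nu$-SVM [21, Section 8]. They also asked whether their working sets can be found in $O(n)$ operations for fixed $m\ge2$ [21, Section 6.1].

The dependence on $m$ poses a separate difficulty. The standard method finds one conformal elementary vector, subtracts as large a multiple of it as possible, and starts again. It performs a new elimination for each term, and so takes $O(m^4)$ operations when $n=2m$.

In this paper we show that the whole realization costs, up to logarithmic factors, no more than one elimination. We find (1), with linearly independent terms, in an expected

$$O(nm^{\omega-1}\log^2 2m) \tag{3}$$

operations, or deterministically in $O(nm^\omega)$ operations; see Theorem 5.1. If $V$ is instead given by a basis of $k$ vectors, the expected cost is $O(nk^{\omega-1}\log^2 2n)$; see Theorem 4.1. Conversely, one conformal realization of order $k$ yields the product of two $k\times k$ matrices; see Proposition 5.1. The gain does not rest on fast matrix multiplication. Even with $\omega=3$, the bound (3) saves a factor of $m/\log^2 2m$ when $n=2m$.

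The main step splits $d$ into a few vectors that lie on faces of proportionally smaller dimension. It is easy to split off half of the mass of $d$ onto such a face, but the other half may lose almost no dimension. We therefore first set aside a random point that lies on a small face and is far from all much smaller faces. We then halve the rest $O(\log n)$ times. What remains is so light that an exchange with the reserved point must lower its dimension.

Section 2 describes this step, and Sections 3 and 4 analyze it. Section 5 obtains linearity in $n$. Section 6 gives applications and a comparison with earlier work.

Throughout, $e$ is the vector of ones, $\|\cdot\|$ is the Euclidean norm, and logarithms are to base 2. For a matrix $W$, we write $W_T$ for the rows indexed by $T$. An *operation* is an exact addition, subtraction, multiplication, division or comparison of real numbers, or the drawing of a uniform random integer from a range of size polynomial in $n$.

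We fix $\omega\in(2,3]$ such that $q\times q$ matrices can be multiplied in $O(q^\omega)$ operations, for example $\omega=2.38$ [7]. Constants in $O(\cdot)$ depend only on this choice. We use the following facts [5, 11]. A nonsingular $q\times q$ matrix can be inverted in $O(q^\omega)$ operations. For a $p\times q$ matrix with $p\ge q$, a maximal independent set of rows and a basis of the null space can be found in $O(pq^{\omega-1})$ operations. If $p<q$, we first pad with zero rows.

## 2 A Splitting Method

Multiplying coordinates by nonzero scalars maps conformal realizations to conformal realizations, so we may assume $d\ge0$. Let $V_+=\{y\in V\mid y\ge0\}$. For $y\in V_+$, define

$$V(y)=\{v\in V\mid \mathrm{supp}(v)\subseteq\mathrm{supp}(y)\},\qquad \delta(y)=\dim V(y).$$

Thus $\delta(y)$ is the dimension of the smallest face of $V_+$ that contains $y$, and $y$ is elementary if and only if $\delta(y)=1$. If the columns of $W\in\Re^{n\times k}$ form a basis of $V$, then $V(y)=W\,\mathrm{Null}(W_Z)$ with $Z=\{j\mid y_j=0\}$. A basis of $V(y)$ therefore costs $O(nk^{\omega-1})$ operations.

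A *splitting* of $d$ is a representation $d=\sum_t y^t$ with $y^t\in V_+$. It is *direct* if the sum of the subspaces $V(y^t)$ is direct, in which case

$$\sum_t\delta(y^t)\le\delta(d). \tag{4}$$

Zero parts can be discarded. If a part of a direct splitting is replaced by a direct splitting of that part, the result is again direct. Our aim is a direct splitting with $\delta(y^t)=1$ for all $t$. This is a conformal realization with linearly independent terms.

Our basic tool is recursive Gaussian elimination [5] with the pivots chosen by a ratio test.

**Lemma 2.1** *Let $y\in\Re^N$ be nonnegative, and let $U$ be the range of a matrix $W\in\Re^{N\times q}$ of rank $q$. In $O(Nq^{\omega-1})$ operations, we can find a nonnegative $y'\in y+U$ and a set $T$ of $q$ indices such that $y'_T=0$ and $W_T$ is nonsingular. In particular, no nonzero vector of $U$ has its support contained in $\mathrm{supp}(y')$.*

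**Proof.** If $q=0$, there is nothing to do. If $q=1$, choose the sign of the single column so that it has a negative entry. Move from $y$ along it as far as nonnegativity allows, and let $T$ consist of a blocking index.

If $q>1$, write $W=[W'\ \ W'']$, where $W'$ has $\lceil q/2\rceil$ columns. Apply the procedure to $y$ and $W'$, obtaining $\hat y$ and $T'$. The matrix

$$\tilde W=W''-W'(W'_{T'})^{-1}W''_{T'}$$

has full column rank and satisfies $\tilde W_{T'}=0$. Apply the procedure to $\hat y$ and $\tilde W$, obtaining $y'$ and $T''$. Then $T''$ is disjoint from $T'$, and $y'$ vanishes on $T=T'\cup T''$. The matrix $[W'\ \ \tilde W]_T$ is block triangular with nonsingular diagonal blocks. It arises from $W_T$ by column operations, so $W_T$ is nonsingular.

The cost satisfies $c(1)=O(N)$ and

$$c(q)\le c(\lceil q/2\rceil)+c(\lfloor q/2\rfloor)+O(Nq^{\omega-1}).$$

Since $\omega>2$, this gives $c(q)=O(Nq^{\omega-1})$. ■

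We denote this point $y'$ by $\mathrm{Push}(y,U)$. Applying it to a pair of vectors gives the following mass-preserving exchange.

**Lemma 2.2** *Let $V\subseteq\Re^n$ be given by a basis of $k$ vectors, and let $p,q\in V_+$. In $O(nk^{\omega-1})$ operations, we can find nonnegative $p'\in V(p)$ and $q'\in V(q)$ with*

$$p'+q'=p+q,\qquad e^Tp'=e^Tp,\qquad e^Tq'=e^Tq,\qquad \delta(p')+\delta(q')\le k+1. \tag{5}$$

**Proof.** Let

$$U=\{(v,-v)\mid v\in V(p)\cap V(q),\ e^Tv=0\},\qquad (p',q')=\mathrm{Push}((p,q),U).$$

A basis of $U$ comes from one null space computation, so the cost is as stated. The equalities in (5) are immediate.

If $v\in V(p')\cap V(q')$ and $e^Tv=0$, then $(v,-v)$ lies in $U$ and is supported in $\mathrm{supp}(p',q')$. Hence $v=0$ by Lemma 2.1. Thus $V(p')\cap V(q')$ has dimension at most 1. Since $V(p')+V(q')\subseteq V$, the inequality in (5) follows. ■

We write $(p',q')=\mathrm{Exchange}(p,q)$. We can now state the method.

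> **Splitting method:**
>
> The input is a basis of $V\subseteq\Re^n$, with $k=\dim V\ge3$, and a vector $d\in V$ with positive components. Rescale the coordinates so that $d=2n^5e$, and let $\Pi$ be the orthogonal projection onto the rescaled $V$. Set
> $$h=\lfloor k/3\rfloor,\qquad K=\lceil\log(16n^6)\rceil,$$
> and fix an $h$-dimensional subspace $L$ of $\{v\in V\mid e^Tv=0\}$.
>
> 1. (Reserve) Draw $\xi$ uniformly from $\{1,\dots,n^3\}^n$. Set
> $$x=n^4e+\Pi\xi,\qquad y=\mathrm{Push}(x,L),\qquad r^0=d-y.$$
> 2. (Halve) For $t=1,\dots,K$, compute $\mathrm{Exchange}(r^{t-1}/2,\ r^{t-1}/2)$. Name the two outputs $y^t$ and $r^t$ so that $\delta(y^t)\le\delta(r^t)$.
> 3. (Absorb) Set $(y^0,y^{K+1})=\mathrm{Exchange}(y,r^K)$.
> 4. If $\delta(y^{K+1})>2h$, return to Step 1. Otherwise undo the rescaling and output $y^0,\dots,y^{K+1}$.

Step 1 is well defined. Indeed, $e\in V$ and $\|\Pi\xi\|\le\|\xi\|\le n^4$, so $x\in V_+$. Also $y\ge0$ and

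$$e^Ty=e^Tx=n^5+e^T\xi\le2n^5.$$

Hence $y\le d$, and

$$r^0\in V_+,\qquad e^Tr^0\le2n^6. \tag{6}$$

## 3 Technical Preliminaries

This section collects three lemmas. The first turns any splitting into a direct one without enlarging a support. It will keep the recursion in Theorem 4.1 from generating too many parts.

**Lemma 3.1** *Let $V\subseteq\Re^n$ be given by a basis of $k$ vectors. From a splitting $d=y^1+\cdots+y^s$, we can find in $O(s^2nk^{\omega-1})$ operations a direct splitting $d=\hat y^1+\cdots+\hat y^s$ with $\mathrm{supp}(\hat y^t)\subseteq\mathrm{supp}(y^t)$ for all $t$.*

**Proof.** We treat $t=2,\dots,s$ in turn. Suppose the sum of $V(y^1),\dots,V(y^{t-1})$ is already direct, and let

$$U=\{(v^1,\dots,v^t)\mid v^i\in V(y^i)\ \forall i,\quad v^1+\cdots+v^t=0\}.$$

An element of $U$ is determined by $v^t$, so $\dim U\le k$.

Let $W$ be the given basis matrix, and compute bases $WZ_i$ of the subspaces $V(y^i)$. The matrix $[Z_1\ \cdots\ Z_t]$ has $k$ rows and at most $2k$ columns, and a basis of its null space yields a basis of $U$. Replace $(y^1,\dots,y^t)$ by $\mathrm{Push}((y^1,\dots,y^t),U)$. All this takes $O(tnk^{\omega-1})$ operations, preserves the sum, and enlarges no support.

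Any relation $v^1+\cdots+v^t=0$ among the new subspaces is an element of $U$ supported within the new stacked vector. It is therefore zero by Lemma 2.1, so the new sum is direct. ■

The second lemma bounds the probability that the random point of Step 1 lies near a fixed subspace. It is the only probabilistic estimate we need.

**Lemma 3.2** *Let $V$, $h$ and $x$ be as in the splitting method. For any fixed subspace $M\subseteq V$ with $\dim M\le k-h$,*

$$\Pr\Big[\min_{w\in M}\|x-w\|_1\le\tfrac14\Big]\le n^{-3h}.$$

**Proof.** Choose $C\in\Re^{h\times n}$ with linearly independent rows that lie in $V$ and are orthogonal to $M$. Let $I$ be a set of $h$ columns whose determinant has the largest absolute value. Multiply $C$ on the left by the inverse of this submatrix. The columns in $I$ now form the identity matrix, and all entries of $C$ lie in $[-1,1]$ by Cramer's rule.

If $w\in M$ and $\|x-w\|_1\le1/4$, then

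$$\|Cx\|_\infty=\|C(x-w)\|_\infty\le\tfrac14. \tag{7}$$

Since $C\Pi=C$, we have $Cx=n^4Ce+C\xi$. This is $\xi_I$ plus a vector that does not depend on $\xi_I$. Once the components of $\xi$ outside $I$ are fixed, at most one integer vector $\xi_I$ satisfies (7). There are $n^{3h}$ equally likely values of $\xi_I$. ■

The third lemma applies Lemma 2.1 blockwise to a wide matrix, as in [2, 6]. It will be used in Section 5. We call an index $j$ *fractional* for $\lambda\in[0,1]^s$ if $0<\lambda_j<1$.

**Lemma 3.3** *Given $G\in\Re^{p\times s}$ and $\lambda\in[0,1]^s$, we can find in $O((s+p)p^{\omega-1})$ operations a vector $\lambda'\in[0,1]^s$ such that $G\lambda'=G\lambda$, the components of $\lambda$ equal to 0 or 1 are unchanged, and the columns of $G$ that are fractional for $\lambda'$ are linearly independent.*

**Proof.** Let $F$ consist of $2p$ fractional indices, or of all of them if there are fewer. Apply Push to $(\lambda_F,\ e-\lambda_F)$ and the subspace $\{(v,-v)\mid \sum_{j\in F}v_jG_{\cdot j}=0\}$. This costs $O(p^\omega)$ operations and preserves $G\lambda$. By Lemma 2.1, the columns in $F$ that remain fractional are independent, so there are at most $p$ of them.

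Repeat until a round has been performed in which $F$ contained all fractional indices. Each earlier round removes at least $p$ fractional indices, so there are at most $1+s/p$ rounds. ■

## 4 Complexity Analysis

We first show that the splitting method reduces the dimension of every part by a constant factor. Recursion then gives a conformal realization for a subspace described by a basis.

**Proposition 4.1** *The splitting method terminates after an expected $O(nk^{\omega-1}\log n)$ operations. Its output is a splitting of $d$ into $O(\log n)$ parts, each satisfying $\delta(y^t)\le4k/5$.*

**Proof.** By (5), we have $r^{t-1}=y^t+r^t$ for $t=1,\dots,K$, and $y^0+y^{K+1}=y+r^K$. Hence the parts sum to $y+r^0=d$.

We next bound their dimensions. By Lemma 2.1, $V(y)\cap L=\{0\}$. Since $k\ge3$ implies $h\ge k/5$, we obtain

$$\delta(y^0)\le\delta(y)\le k-h\le 4k/5.$$

For $1\le t\le K$, (5) gives $\delta(y^t)\le(k+1)/2\le2k/3$. At termination, $\delta(y^{K+1})\le2h\le2k/3$.

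One pass through Steps 1–4 costs $O(Knk^{\omega-1})$ operations, since $\Pi\xi=W(W^TW)^{-1}W^T\xi$ for a basis matrix $W$. It remains to bound the probability that a pass fails the test in Step 4.

By (5) and (6),

$$e^Ty^{K+1}=e^Tr^K=2^{-K}e^Tr^0\le\tfrac18.$$

Both $y^{K+1}$ and $r^K$ are nonnegative, so

$$\|y-y^0\|_1=\|y^{K+1}-r^K\|_1\le\tfrac14. \tag{8}$$

Suppose the pass fails, so that $\delta(y^{K+1})\ge2h+1$. Then (5) yields $\delta(y^0)\le k-2h$. Hence there is a set $S$ of $2h$ indices such that $y^0_S=0$ and the functionals $v\mapsto v_j$, $j\in S$, are linearly independent on $V$. For any set $S$ with this independence property, let

$$M_S=\{v\in V\mid v_S=0\}+L.$$

This subspace does not depend on $\xi$, and its dimension is at most $(k-2h)+h=k-h$.

Since $x-y\in L$, the vector $w=y^0+(x-y)$ lies in $M_S$. By (8), $\|x-w\|_1\le1/4$. There are at most $n^{2h}$ possible sets $S$, so Lemma 3.2 bounds the failure probability by

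$$n^{2h}n^{-3h}=n^{-h}\le\tfrac13.$$

The passes are independent, and their expected number is at most $3/2$. ■

Notice that the union bound covers every face that $y^0$ could reach. No control is needed over the choices made inside Push, and degenerate data need no separate treatment.

**Theorem 4.1** *Let $V\subseteq\Re^n$ be given by a basis of $k$ vectors, and let $d\in V$ be nonzero. A conformal realization of $d$ with linearly independent terms can be found*

**(a)** *deterministically in $O(nk^\omega)$ operations;*

**(b)** *by a randomized method, whose output is always correct, in an expected $O(nk^{\omega-1}\log^2 2n)$ operations.*

**Proof.** We may assume $d\ge0$.

(a) For $y\in V_+$ with $\delta(y)\ge2$, let

$$p=\mathrm{Push}\big(y,\ \{v\in V(y)\mid e^Tv=0\}\big).$$

Then $e^Tp=e^Ty>0$, and $V(p)$ contains no nonzero $v$ with $e^Tv=0$. Thus $\delta(p)=1$. Let $\alpha>0$ be the largest scalar with $\alpha p\le y$. Then $p\notin V(y-\alpha p)$, so $y=\alpha p+(y-\alpha p)$ is a direct splitting. We call this a *peeling step*. By (4), at most $k-1$ such steps decompose $d$, and each costs $O(nk^{\omega-1})$ operations.

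(b) We process each current part $y$ together with a basis of $V(y)$, starting with $y=d$.

- If $\delta(y)=1$, output $y$.
- If $\delta(y)=2$, perform one peeling step.
- If $\delta(y)\ge3$, delete the zero coordinates of $y$ and apply the splitting method to $y$ in the space $V(y)$. Make the result direct by Lemma 3.1.

In the last two cases, compute bases for the new nonzero parts and process these recursively.

By Proposition 4.1 and Lemma 3.1, a part $y$ costs an expected $O(n\,\delta(y)^{\omega-1}\log^2 2n)$ operations, excluding recursive calls. A part at depth $i$ satisfies $\delta(y)\le(4/5)^ik$. By (4), the values $\delta(y)$ at that depth sum to at most $k$. Hence

$$\sum_{y\text{ at depth }i}\delta(y)^{\omega-1}\le k^{\omega-1}(4/5)^{i(\omega-2)}.$$

Summing over $i$ gives the stated cost. All splittings used are direct, so the final terms are linearly independent. ■

## 5 Linear Complexity in the Number of Variables

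We now take $V=\mathrm{Null}(A)$ with $A\in\Re^{m\times n}$ and $m\ge1$. When $n$ is large, we cannot afford to form a dense basis of $V$. Nor can we read all columns at each level of a recursion, since that alone costs $n\log n$. The next lemma avoids both by working with stored sums of columns.

**Lemma 5.1** *Suppose $n>m$ and $Ae=0$. In $O(nm^{\omega-1}\log 2m)$ operations, we can deterministically find a direct splitting of $e$ into at most $2n/m$ parts, each with at most $3m+2$ nonzero components.*

**Proof.** Build a binary tree of subsets of $\{1,\dots,n\}$. The root is the whole set, the leaves are singletons, and each nonleaf node is partitioned into two children whose sizes differ by at most one. For each node $B$, store $|B|$ and $a_B=A\mathbf 1_B$, where $\mathbf 1_B$ is the indicator vector of $B$. This takes $O(nm)$ operations.

We represent each part by a list

$$y=\sum_{B\in\mathcal B}w_B\mathbf 1_B,\qquad w_B>0,$$

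of pairwise disjoint nodes. Its *length* is $|\mathcal B|$ and its *size* is $\sigma=|\mathrm{supp}(y)|$. The vector $e$ has length 1 and size $n$.

*One split.* Associate with each $B\in\mathcal B$ the column $(w_Ba_B,\ |B|)\in\Re^{m+1}$ and the coefficient $\lambda_B=1/2$. Then

$$\sum_B\lambda_Bw_Ba_B=0,\qquad \sum_B\lambda_B|B|=\sigma/2. \tag{9}$$

Apply Lemma 3.3, which leaves at most $m+1$ fractional nodes. Replace each fractional node that is not a leaf by its two children, which inherit its $w_B$ and $\lambda_B$. This preserves $y$ and (9). Apply Lemma 3.3 again, to the at most $2m+2$ fractional nodes only, and repeat. After at most $\lceil\log\sigma\rceil$ rounds, the fractional nodes are at most $m+1$ leaves.

At this point, (9) shows that the nodes with $\lambda_B=1$ have total size at most $\sigma/2$. The same holds for those with $\lambda_B=0$. Apply Lemma 3.3 once more to the fractional leaves, now omitting the last row. This preserves the first equation in (9) and makes the remaining fractional columns of $A$ independent. Set

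$$y'=\sum_B\lambda_Bw_B\mathbf 1_B,\qquad y''=y-y'.$$

Both vectors lie in $V_+$ and have size at most $\sigma/2+m+1$. Their supports meet only in indices of independent columns. Hence $V(y')\cap V(y'')=\{0\}$, and the splitting is direct.

The lengths of $y'$ and $y''$ sum to $|\mathcal B|+O(m\log2\sigma)$. The number of operations is

$$O\big((|\mathcal B|+m\log2\sigma)\,m^{\omega-1}\big). \tag{10}$$

*All splits.* Split every nonzero part in this way for $H=\lceil\log(n/m)\rceil$ levels. Level $i$ has at most $2^i$ parts. By induction, each has size at most

$$\sigma_i=n2^{-i}+2m+2\le 5m\,2^{H-i}.$$

In particular, there are at most $2^H\le2n/m$ final parts, each of size at most $3m+2$. The total length at level $i$ is at most

$$1+\sum_{j<i}2^j\,O(m\log2\sigma_j)=O\big(2^im\,(H-i+\log2m)\big).$$

By (10), the total cost is

$$\sum_{i<H}O\big(2^im^\omega(H-i+\log2m)\big)=O(2^Hm^\omega\log2m)=O(nm^{\omega-1}\log2m).$$

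Expanding the final lists into sparse vectors takes a further $O(n)$ operations. ■

Combining Lemma 5.1 with Theorem 4.1 gives our main result. Each term is returned as a list of its nonzero components.

**Theorem 5.1** *Let $A\in\Re^{m\times n}$, and let $d\in\mathrm{Null}(A)$ be nonzero. A conformal realization of $d$ with linearly independent terms, and hence with at most $n-\mathrm{rank}(A)$ terms, can be found*

**(a)** *deterministically in $O(nm^\omega)$ operations;*

**(b)** *by a randomized method, whose output is always correct, in an expected $O(nm^{\omega-1}\log^2 2m)$ operations.*

**Proof.** Delete the columns with $d_j=0$ and multiply each remaining column by $d_j$. We may thus assume $d=e$.

If $n\le m$, compute a basis of $\mathrm{Null}(A)$ in $O(mn^{\omega-1})$ operations and apply Theorem 4.1 with $k\le n$. Both bounds follow.

If $n>m$, apply Lemma 5.1. For each resulting part $y$, restrict $A$ to the at most $3m+2$ columns in $\mathrm{supp}(y)$ and compute a basis of $V(y)$ in $O(m^\omega)$ operations. Theorem 4.1 then decomposes $y$ in $O(m^{\omega+1})$ operations deterministically, or in an expected $O(m^\omega\log^2 2m)$ operations. There are at most $2n/m$ parts, which gives (a) and (b). The terms are independent because all splittings are direct. ■

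The next result shows that, when $n$ is proportional to $m$, the exponent in Theorem 5.1(b) cannot be lowered without speeding up matrix multiplication.

**Proposition 5.1** *Suppose conformal realizations for $2k\times3k$ matrices can be found in $c(k)$ operations. Then two $k\times k$ matrices can be multiplied in $O(c(k)+k^2)$ operations. The same holds for expected costs.*

**Proof.** Let $Y$ and $Z$ be the factors. Adding a multiple of $ee^T$ to each changes their product by a matrix computable in $O(k^2)$ operations. So we may assume that their entries are positive. Let

$$A=\begin{bmatrix}Z&-I&0\\0&Y&-I\end{bmatrix},\qquad d=(e,\ Ze,\ Y(Ze)).$$

These data take $O(k^2)$ operations to form. The nonnegative vectors of $\mathrm{Null}(A)$ are exactly the vectors $(z,Zz,YZz)$ with $z\ge0$. Such a vector is elementary only if $z$ has a single nonzero component, since otherwise zeroing one component of $z$ gives a smaller support.

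In any conformal realization of $d$, the terms with $\mathrm{supp}(z)=\{j\}$ therefore sum to $(e_j,Ze_j,YZe_j)$, where $e_j$ is the $j$th unit vector. This gives every column of $YZ$. ■

## 6 Vertex Decomposition and Working Set Selection

### 6.1 Decomposing a point of a polytope

Theorems 4.1 and 5.1 correspond to the two usual descriptions of a polytope.

**Corollary 6.1** *A given point of a polytope $P$ can be written as a convex combination of affinely independent vertices of $P$ in an expected*

**(a)** *$O(nm^{\omega-1}\log^2 2m)$ operations if $P=\{x\ge0\mid Ax=b\}$ with $A\in\Re^{m\times n}$;*

**(b)** *$O(nk^{\omega-1}\log^2 2n)$ operations if $P=\{x\in\Re^k\mid Gx\le b\}$ with $G\in\Re^{n\times k}$.*

**Proof.** Let $x$ be the given point.

(a) Apply Theorem 5.1(b) to the matrix $[A\ \ {-b}]$ and $d=(x,1)$. Each term $(w,\tau)$ has $\tau>0$, since otherwise $w$ would be a nonzero recession direction of $P$. Thus $w/\tau\in P$.

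If $Av=0$ and $\mathrm{supp}(v)\subseteq\mathrm{supp}(w)$, then $(v,0)$ is a multiple of the elementary vector $(w,\tau)$, so $v=0$. Hence $w/\tau$ is a vertex. The weights $\tau$ sum to 1, and linear independence of the terms gives affine independence of the vertices.

(b) Since $P$ is nonempty and bounded, $G$ has rank $k$. Apply Theorem 4.1(b) to

$$V=\{(\tau b-Gw,\ \tau)\mid w\in\Re^k,\ \tau\in\Re\},\qquad d=(b-Gx,\ 1).$$

Again each term has $\tau>0$ and $w/\tau\in P$. If the rows of $G$ that are active at $w/\tau$ annihilate $v$, then $(-Gv,0)$ is a multiple of that term, so $v=0$. Hence $w/\tau$ is a vertex, and we conclude as in (a). The at most $k+1$ vectors $w$ are recovered from $k$ independent rows of $G$ in $O(nk^{\omega-1})$ operations. ■

### 6.2 Working sets

Fix $x\in X$ in (2), let $g=\nabla f(x)$, and let $D$ be a positive definite diagonal matrix. Following [21], the predicted descent of a working set $\mathcal J\subseteq\mathcal N=\{1,\dots,n\}$ is

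$$q_D(x;\mathcal J)=\min_v\Big\{g^Tv+\tfrac12v^TDv\ \Big|\ x+v\in X,\ \mathrm{supp}(v)\subseteq\mathcal J\Big\}.$$

Let $d$ be the minimizer for $\mathcal J=\mathcal N$. For fixed $m$, it can be computed in $O(n)$ operations [3, 15]. If $d=0$, then $x$ is stationary. Otherwise a variant of the argument for [21, Proposition 6.1] applies.

**Corollary 6.2** *Let $d=d^1+\cdots+d^s$ be the realization from Theorem 5.1. Set $\mathcal J^t=\mathrm{supp}(d^t)$ and $\gamma_t=(g+\frac12Dd)^Td^t$. Then $|\mathcal J^t|\le\mathrm{rank}(A)+1$ and*

$$\sum_{t=1}^s\gamma_t=q_D(x;\mathcal N),\qquad q_D\Big(x;\bigcup_{t\in I}\mathcal J^t\Big)\le\sum_{t\in I}\gamma_t\quad\forall I\subseteq\{1,\dots,s\}. \tag{11}$$

*In particular, an index $t$ with least $\gamma_t$ satisfies*

$$q_D(x;\mathcal J^t)\le\frac{q_D(x;\mathcal N)}{n-\mathrm{rank}(A)}. \tag{12}$$

*Given $d$, all the $\mathcal J^t$ and $\gamma_t$ can be found deterministically in $O(nm^\omega)$ operations.*

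**Proof.** The equality in (11) follows by summing over $t$. Let $v=\sum_{t\in I}d^t$. Then $Av=0$, and each $v_j$ lies between $0$ and $d_j$. Hence $x+v\in X$ and $v^TDv\le d^TDv$, which gives the inequality in (11). Since $s\le n-\mathrm{rank}(A)$ and $q_D(x;\mathcal N)\le0$, (12) follows. The cost is that of Theorem 5.1(a). ■

Inequality (12) is the guarantee of [21, Proposition 6.1] at the smallest working set size allowed there. For fixed $m$, Corollary 6.2 supplies it in $O(n)$ operations, together with a family of working sets that accounts for all of the predicted descent.

### 6.3 Comparison with existing methods

The general methods known to us extract one term at a time [4, 10, 21]. Extracting a term amounts to turning a feasible solution into a basic one. This takes $O(nm^2)$ operations by elimination, and $O(nm^{1.594})$ by the method of Beling and Megiddo [2]. The resulting totals are $O(n^2m^2)$ and $O(n^2m^{1.594})$.

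Litterer and Lyons [13] and Maalouf, Jubran and Feldman [14] speed up the computation of a single basic solution by grouping the columns and successively refining the groups. Lemma 5.1 borrows this idea. It applies it to balanced splits, so that the cost of descending the tree is shared among many terms. Using the same idea to extract single terms would leave a factor of $\log n$. For $n=2m$, extracting single terms costs $O(m^{\omega+1})$ even with Lemma 2.1. It is Proposition 4.1 that removes the extra factor of $m$.

Finding one good working set is easier than finding a whole realization. For the linear model $D=0$, List and Simon [12] already did so in linear time. Approximate Carathéodory methods [16] use few vertices but reproduce the given point only to a prescribed accuracy.

Lemmas 2.1 and 3.3 are direct adaptations of known elimination techniques. The argument of Lemma 2.2 is familiar from linear-algebraic rounding [1]. Reserving a structure in advance to take up a small remainder is the principle of the absorbing method in combinatorics [20]. To our knowledge, the splitting method and the bounds of Theorems 4.1(b) and 5.1 are new.

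## 7 Conclusions and Extensions

A conformal realization can be found in time linear in the number of variables for every fixed number of constraints. For matrices of proportional dimensions, its cost agrees with that of matrix multiplication in the exponent. The same upper bounds hold for decomposing a point of a polytope into vertices.

Our results count exact arithmetic operations. We have not bounded the bit lengths of intermediate numbers, and we have not tested the method numerically.

Several questions remain. Can Step 1 of the splitting method be made deterministic at the same cost? That would derandomize all our bounds. Can the factor $\log^2 2m$ in (3) be removed? Finally, Proposition 5.1 concerns $n=\Theta(m)$. When $n$ is much larger than $m$, can the cost approach the input size $O(nm)$?
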